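# Matching Dense Quantization Transforms through Repeated Scaling and Hadamard Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel scaling followed by a randomized Hadamard rotation is an inexpensive way to prepare a linear layer for weight-activation quantization. Narita and Sato derive an $L_2$ rule for the scaling step from a Frobenius surrogate of the error. The transformed layer is again a linear layer, so we ask what happens when the two steps are repeated. We prove that the surrogate converges to its infimum over all invertible transformations. However, one persistent outlier can hold it far above that infimum for any number of rounds that does not grow with the width. Shrinking the channel statistics toward their mean removes this obstruction. In expectation, the damped rule comes within $\varepsilon$ of the logarithmic gain $g$ of any transformation $M$ after $O\big((1+\sum_i\log^2\sigma_i(M))(1+g)^2/\varepsilon^2\big)$ rounds, however wide the layer is. The dependence on the singular values $\sigma_i(M)$ is optimal up to a logarithm of the width, even among learned scalings. As a consequence, persistent outliers on any number of channels are suppressed in a number of rounds polylogarithmic in their relative energy.

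## 1 Introduction

Low-bit inference with large language models depends on the coordinates in which weights and activations are rounded. An invertible change of coordinates preserves the full-precision output but can change the quantization error substantially. Diagonal scalings and Hadamard rotations are popular because they need $O(d)$ parameters and $O(d\log d)$ operations per token at width $d$ (Xiao et al., 2023; Ashkboos et al., 2024). Dense transformations can do better, and the best one for the usual second-moment surrogate is known in closed form (Chen et al., 2025; Federici et al., 2026).

Narita and Sato (2026) analyze the inexpensive family. Their L2-SmoothRot configuration balances the $L_2$ norms of activation and weight columns and then applies a Hadamard rotation with random signs. The rotation disturbs the balance that the scaling has just established, so a second scaling can lower their surrogate again.

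In this paper, we ask how far this repetition goes and how many rounds it needs. It goes all the way to the dense optimum, but its speed depends on the scaling rule. The $L_2$ rule is optimal within each round and can be very slow across rounds. A damped version needs a number of rounds set by the size of the required correction, with no dependence on the width.

Our contributions are the following:

- We prove that repeated $L_2$ scaling and randomized Hadamard rotation converge to the dense optimum at an explicit rate (Theorem 1).
- We show that an outlier with $\beta$ times the regular energy keeps this iteration a factor $\beta^{1-o(1)}$ from the optimum for any width-independent number of rounds (Theorem 2).
- As our main result, we prove that the damped rule competes with every invertible transformation at a width-independent rate (Theorem 3). It needs $O(\log^4\beta)$ rounds to bring the same example within a constant factor of the optimum.
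- We give a lower bound for arbitrary scalings and signs that matches this rate, at constant gain and accuracy, up to a factor $\log d$ (Theorem 4).

## 2 Related Work

**Scaling and rotation.** SmoothQuant balances channel maxima (Xiao et al., 2023), QuIP uses an $L_2$ rescaling (Chee et al., 2023), and QuaRot uses Hadamard rotations (Ashkboos et al., 2024). SmoothRot combines a scaling with a rotation (Czakó et al., 2025). Narita and Sato (2026) justify this combination by bounding the part of the error that weight compensation cannot remove. Their single round is our starting point.

**Dense transformations.** WUSH (Chen et al., 2025) and CAT (Federici et al., 2026) construct optimal transformations from second moments, and Toftrup et al. (2026) extend the construction to Fisher-weighted errors. Sao et al. (2026) give a nuclear-norm lower bound for dithered quantization. In practice, such transformations are restricted to diagonal blocks or learned as Kronecker products (Sun et al., 2025). The optimum is therefore known. To our knowledge, no earlier result shows that repeated channel scaling and Hadamard rotation reach it.

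**Alternating rotations and coordinate-wise maps.** The closest iteration is Gaussianization (Chen and Gopinath, 2000; Laparra et al., 2011), which alternates rotation with standardization on Gaussian data. Draxler et al. (2023) show by counting parameters that exact whitening needs $\Omega(d)$ random rotations, and they derive an approximate rate $1-2/(d+2)$ near convergence. Our objective is different, and our upper bounds hold from any starting point and use only random signs. Theorem 4 is a version of their count that tolerates constant-factor error.

**Optimization tools.** We use the geometry of positive definite matrices (Bhatia, 2007) and a distance inequality of Zhang and Sra (2016). Our potential is a Moreau envelope, as in Davis and Drusvyatskiy (2019), and our coupling is inspired by the coupling of Brownian motions on manifolds (Kendall, 1986). Malladi et al. (2023) use the related Euclidean principle that isotropic gradient noise is harmless when the Hessian has low effective rank.

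## 3 Problem Setting

We first state the objective and its relation to quantization error, and then define the iteration. Throughout, $C,c>0$ are absolute constants that may change between occurrences. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

### 3.1 The Frobenius Surrogate

Let $X\in\mathbb R^{T\times d}$ be activations and $W\in\mathbb R^{d'\times d}$ weights, with $XW^\top\ne0$. An invertible $P$ gives $Z=XP$ and $V=WP^{-\top}$, with $ZV^\top=XW^\top$. Define

$$
\mathcal R(P)=\|Z\|_F^2\|V\|_F^2,\qquad \Phi(P)=\sqrt{\mathcal R(P)},\qquad \mathcal R_*=\|XW^\top\|_*^2 .
$$

Hölder's inequality for matrices gives $\mathcal R(P)\ge\mathcal R_*$. When $X$ and $W$ have full column rank, the dense optimum of Section 2 attains equality. Among scalings $P=\Lambda^{-1}$, the minimizer is the $L_2$ rule $\lambda_j^2=\|X_{:,j}\|_2/\|W_{:,j}\|_2$.

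Let $H$ be any orthogonal matrix with entries $\pm d^{-1/2}$, and let $D$ be diagonal with independent uniform signs. We quantize the rows of $ZDH^\top$ with per-token absolute-maximum scales and largest integer level $q$. The surrogate controls the error in two ways.

- **Rounding to nearest.** Apply Theorem 1 and Proposition 1 of Narita and Sato (2026) to $(Z,V)$, with no channel designated as an outlier. With probability at least $1-p$, their orthogonal residual is at most $\log(2dT/p)\,\mathcal R(P)/(2q^2T)$.
- **Subtractive dither.** The rounding errors are independent and uniform. The expected per-token squared output error from activation quantization then lies between $1$ and $2\log(2d)+2$ times $\mathcal R(P)/(12q^2dT)$. The upper bound follows by integrating Hoeffding's bound for the row maximum.

### 3.2 Repeated Rotation and Scaling

Fix an invertible $P_0$ and a damping parameter $\eta\in(0,1]$. Round $t+1$ draws a fresh sign matrix $D$ and rotates both current factors by $DH^\top$. Let $a_j$ and $b_j$ be the squared column norms of the rotated activations and weights, each normalized to have mean one over $j$. Set

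$$
\lambda_j=\left(\frac{1-\eta+\eta a_j}{1-\eta+\eta b_j}\right)^{1/4},\qquad P_{t+1}=P_tDH^\top\Lambda^{-1}. \tag{1}
$$

After $k$ rounds, one more randomized rotation precedes quantization. It does not change $\mathcal R$. If $P_0$ is the $L_2$ scaling, then $k=0$ gives the transformation of L2-SmoothRot.

For $\eta=1$, Eq. (1) is the $L_2$ rule up to a common scalar. In this case we assume that no column norm vanishes, which is automatic under full column rank. For $\eta<1$, we call it the *damped rule*, and no assumption is needed.

## 4 Convergence and Round Complexity of Repeated Scaling

We first analyze the $L_2$ rule and identify its failure mode. We then prove the guarantee for the damped rule and compare it with learned scalings.

### 4.1 Convergence of the $L_2$ Rule

For the current factors, write

$$
A=\frac{Z^\top Z}{\|Z\|_F^2},\qquad B=\frac{V^\top V}{\|V\|_F^2},\qquad G=A-B .
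$$

Let $G^\circ$ be the off-diagonal part of $G$, and put $\gamma=\|G^\circ\|_F$.

**Proposition 1 (Progress in one round).** For every $\eta\in(0,1]$ and every sign pattern, $\Phi(P_{t+1})\le\Phi(P_t)$. Moreover,

$$
\mathbb E[\Phi(P_{t+1})\mid P_t]\le\left(1-\frac{\eta\gamma^2}{60}\right)\Phi(P_t).
$$

**Theorem 1 (Convergence to the dense optimum).** Let $\eta=1$, let $P_0$ be the $L_2$ scaling, and put $r=\min\{d,\operatorname{rank}X+\operatorname{rank}W\}$. For every $\varepsilon>0$,

$$
k\ge 8r\log\frac{\mathcal R(P_0)}{\mathcal R_*}+\frac{30r}{\varepsilon}
\quad\Longrightarrow\quad
\mathbb E\,\Phi(P_k)\le(1+\varepsilon)\|XW^\top\|_* .
$$

In particular, $\mathcal R(P_k)\to\mathcal R_*$ almost surely.

Appendix B.1 proves both statements.

The two operations are complementary. An $L_2$ scaling sets the diagonal of $G$ to zero, and a signed rotation exposes the remaining off-diagonal mismatch to the next scaling. For full-rank activations, however, the bound is linear in the width.

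### 4.2 One Persistent Outlier Stalls the $L_2$ Rule

One might expect a few rounds to suffice when the mismatch lies in a single direction. Consider

$$
X^\top X=I+\beta\,\mathbf 1\mathbf 1^\top,\qquad W^\top W=I. \tag{2}
$$

Up to signs and normalization, this describes centered white activations with one persistent outlier channel, seen after a Hadamard rotation. The $L_2$ scaling is a multiple of the identity, and $\mathcal R(I)=(1+\beta)d^2$. For fixed $\beta$,

$$
\mathcal R_*=\big(d-1+\sqrt{1+\beta d}\big)^2=(1+o(1))d^2 .
$$

**Theorem 2 (Stalling).** Run the $L_2$ rule on Eq. (2) from $P_0=I$. Fix $\beta>0$ and $k$, and let $d\to\infty$ through Hadamard orders. Then $\mathcal R(P_k)/\mathcal R_*$ converges in probability to $r_k$, where $r_0=1+\beta$, $\theta_0=1/(1+\beta)$, and

$$
r_{t+1}=r_t(\mathbb E h_t)^2,\qquad
\theta_{t+1}=\theta_t\frac{\mathbb E h_t^{-1}}{\mathbb E h_t},\qquad
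h_t=\sqrt{(1-\theta_t)\zeta^2+\theta_t},\quad \zeta\sim\mathcal N(0,1). \tag{3}
$$

For all sufficiently large $\beta$,

$$
\inf_k r_k\ge\beta^{\,1-2/\log\log\beta}.
$$

Appendix B.2 gives the proof.

For large $\beta$, the first additional round lowers the surrogate by a factor close to $\pi/2$. But it also amplifies the channels in which the rotated outlier happens to be small. This multiplies the regular energy by a factor of order $\log\beta$ and leaves a mismatch spread over many directions, which a bounded number of later rounds cannot undo.

### 4.3 Width-Independent Bounds for the Damped Rule

We measure the size of an invertible correction $M$ through its singular values:

$$
\rho(M)^2=\sum_{i=1}^d\log^2\sigma_i(M).
$$

Orthogonal factors cost nothing. Rescaling $r$ orthogonal directions, each by a factor between $1/\beta$ and $\beta$, costs at most $r\log^2\beta$.

**Theorem 3 (Competing with every transformation).** Let $1/d\le\eta\le1/2$ and $k\ge1$. For every layer, every $P_0$, and every invertible $M$,

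$$
\mathbb E\log\frac{\mathcal R(P_k)}{\mathcal R(P_0M)}
\le C\left(\eta(1+g)^2+\frac{1+\rho(M)^2}{\eta k}\right),
\qquad
g=\max\left\{0,\log\frac{\mathcal R(P_0)}{\mathcal R(P_0M)}\right\}.
$$

Moreover, $g\le3\rho(M)$.

Appendix B.3 gives the proof.

For $\varepsilon\in(0,1)$, take $\eta=c\varepsilon/(1+g)^2$. The right side is then at most $\varepsilon$ after

$$
k=O\!\left(\frac{(1+\rho(M)^2)(1+g)^2}{\varepsilon^2}\right)
$$

rounds, at every width $d\ge1/\eta$. There is no assumption on rank, conditioning, or distribution. The iteration never sees $M$, so for fixed $\eta$ and $k$ the inequality holds for all $M$ at once.

The proof treats a round as a noisy gradient step on positive definite matrices. Standard bounds charge for the total variance of the step, which carries a factor $d$. We instead move the competitor with the same noise as the iterate. This coupling pays only for the spectral norm of the matrix variance, which does not grow with $d$.

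In the persistent channel-wise outlier model of Narita and Sato (2026), $X=X^{\rm co}+X^{\rm reg}$ and all rows of $X^{\rm co}$ are equal. Thus $X^{\rm co}$ has rank one, however many channels it occupies.

**Corollary 1 (Suppressing persistent outliers).** Let $X^{\rm co}$ have rank one, let $X^{\rm reg}\ne0$, and start from any positive scaling $P_0=\Lambda^{-1}$. For $\varepsilon\in(0,1)$, put

$$
h=1+\max\left\{0,\log\frac{\|X^{\rm co}\Lambda^{-1}\|_F}{\varepsilon\|X^{\rm reg}\Lambda^{-1}\|_F}\right\}.
$$

If $\eta=c\varepsilon/h^2$, $d\ge1/\eta$, and $k\ge Ch^4/\varepsilon^2$, then

$$
\exp\big(\mathbb E\log\mathcal R(P_k)\big)\le e^{3\varepsilon}\left(\|X^{\rm reg}\Lambda^{-1}\|_F^2\|W\Lambda\|_F^2+\varepsilon^{-2}\|X^{\rm co}W^\top\|_F^2\right).
$$

Appendix B.4 gives the proof.

The first term is the surrogate that Narita and Sato assign to the regular component alone. The outliers now enter only through their own output. In Eq. (2), the two terms are $d^2$ and $\beta d/\varepsilon^2$. For large $d$ and fixed $\varepsilon$, the damped rule therefore comes within a factor $e^{4\varepsilon}$ of $\mathcal R_*$, in geometric mean, after $O(\log^4\beta)$ rounds.

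### 4.4 Comparing the Damped Rule with Learned Scaling

Jointly training all scales and signs cannot improve the worst-case dependence on $\rho(M)$ by more than a logarithm.

**Theorem 4 (Lower bound on the number of rounds).** For every Hadamard order $d$ and integer $1\le r\le d/100$, there are a layer and a matrix $M$ with $\rho(M)^2\le Cr$ and $\mathcal R(I)\le C\,\mathcal R(M)$ such that the following holds. Whenever $k+1\le cr/\log d$,

$$
\mathcal R(\Lambda_0H^\top\Lambda_1\cdots H^\top\Lambda_k)\ge2\,\mathcal R(M)
$$

for all invertible diagonal matrices $\Lambda_0,\dots,\Lambda_k$, with entries of either sign.

Appendix B.5 gives the proof.

On these layers, for large $d$, Theorem 3 gets below $2\mathcal R(M)$ in $O(r)$ rounds. Taking $r$ proportional to $d$ also shows that the linear dependence on the width in Theorem 1 is necessary up to a logarithm.

### 4.5 From Theory to Practice

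The damped rule needs only the Gram matrices $X^\top X$ and $W^\top W$. It uses no eigendecomposition or backpropagation. With a fast Hadamard transform, a round costs $O(d^2\log d)$ operations in calibration, $O(d\log d)$ per token at inference, and $d$ stored numbers. By Proposition 1, the iteration can be stopped at any time without losing ground.

Our guarantees concern the surrogate, and we have not measured perplexity. The constants are not optimized. When the outlier directions are known, an explicit low-rank correction is cheaper than the number of rounds in our bounds.

## 5 Conclusion

We studied the repetition of channel scaling and randomized Hadamard rotation. These two operations suffice to reach the optimum of the Frobenius surrogate over all invertible transformations. The best scaling for one round can stall on a single outlier, whereas the damped rule has a width-independent guarantee that is nearly optimal in the size of the correction. We leave open the best dependence on the gain $g$ and the accuracy $\varepsilon$.

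## AI Use Statement

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

## Appendix A: A Stochastic-Gradient View of One Round

Let $u$ be uniform on $\{\pm1\}^d$. For a symmetric $N$ with zero diagonal,

$$
\mathbb E[(u^\top Nu)uu^\top]=2N,\qquad
\mathbb E(u^\top Nu)^2=2\|N\|_F^2,\qquad
\mathbb E(u^\top Nu)^4\le60\|N\|_F^4. \tag{4}
$$

The identities follow by expansion. For the inequality, replace $N$ by its entrywise absolute value $|N|$ and $u$ by a standard Gaussian vector. No term of the expansion decreases, and the result is $12\|N\|_F^4+48\operatorname{tr}(|N|^4)\le60\|N\|_F^4$. We also use $\mathbb E\langle u,w\rangle^4\le3\|w\|_2^4$.

Define the following functions of $u$:

$$
a=u^\top Au,\quad b=u^\top Bu,\quad y=a-b,\quad
\tilde a=1-\eta+\eta a,\quad \tilde b=1-\eta+\eta b,\quad
\kappa=\sqrt{\tilde b/\tilde a}.
$$

Since $\operatorname{tr}G=0$, we have $y=u^\top G^\circ u$. By Eq. (4), $a$ and $b$ have mean one and $L^4$ norm at most $4$, while $\|y\|_{L^4}\le3\gamma$. Put $\delta=\|G-G^\circ\|_F$, so that $\gamma^2+\delta^2=\|G\|_F^2\le2$.

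Write the columns of $DH^\top$ as $u_j/\sqrt d$. They are orthonormal, and each $u_j$ is uniform on $\{\pm1\}^d$. A subscript $j$ denotes evaluation at $u_j$, in agreement with Eq. (1). A round multiplies $P$ by $Q=DH^\top\Lambda^{-1}$, and

$$
K:=QQ^\top=\frac1d\sum_j\kappa_ju_ju_j^\top,\qquad
\frac{\mathcal R(PQ)}{\mathcal R(P)}=\Big(\frac1d\sum_ja_j\kappa_j\Big)\Big(\frac1d\sum_j\frac{b_j}{\kappa_j}\Big). \tag{5}
$$

**Lemma 1 (Moments of a damped round).** Let $\eta\le\eta_0$, a sufficiently small absolute constant. Put $m=\mathbb E\kappa$, $L=\log(\mathbb EK/m)$, and $v=\|\mathbb E(K-K^{-1})^2\|_2$. Let $\delta'$ be the value of $\delta$ after the round. Then

$$
v\le C\eta^2\gamma^2,\qquad
\|L+\eta G^\circ\|_F\le C\eta^2\gamma,\qquad
\mathbb E\,\delta'^2\le C(d^{-1}+\eta^2)\gamma^2 .
$$

*Proof.* We have $\tilde a,\tilde b\ge1/2$, and $1$ lies between $\kappa$ and $\kappa^{-1}$. Hence

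$$
|\kappa^{\pm1}-1|\le|\kappa-\kappa^{-1}|=\frac{\eta|y|}{\sqrt{\tilde a\tilde b}}\le2\eta|y|. \tag{6}
$$

For a unit vector $w$, Cauchy–Schwarz gives

$$
w^\top\mathbb E(K-K^{-1})^2w=\mathbb E\big[(\kappa-\kappa^{-1})^2\langle u,w\rangle^2\big]\le C\eta^2\gamma^2 .
$$

This is the first bound.

Next, $\kappa-1=-\eta y/(\tilde a+\sqrt{\tilde a\tilde b})$. The denominator is at least $1$ and differs from $2$ by at most $2\eta(a+b+2)$. Thus $\kappa=1-\eta y/2+\xi$, where

$$
|\xi|\le\eta^2|y|(a+b+2),\qquad \|\xi\|_{L^2}\le C\eta^2\gamma .
$$

The matrix $\mathbb EK=\mathbb E[\kappa uu^\top]$ has constant diagonal $m=1+\mathbb E\xi$. By Eq. (4), its off-diagonal part is $-\eta G^\circ+N$, where $N_{il}=\mathbb E[\xi\,(uu^\top)_{il}]$ for $i\ne l$. Bessel's inequality gives $\|N\|_F^2\le2\mathbb E\xi^2$. Therefore $\mathbb EK/m=I+J$, with $\|J+\eta G^\circ\|_F\le C\eta^2\gamma$ and $\|J\|_F\le C\eta\gamma\le1/2$. The second bound follows from $\|\log(I+J)-J\|_F\le\|J\|_F^2$.

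Finally, the new diagonal of $A$ is the vector $(a_j\kappa_j/d)_j$, normalized to sum to one. Normalization at most doubles its $\ell_1$ distance from the probability vector $(a_j/d)_j$. The same holds for $B$, with $b_j$ and $\kappa_j^{-1}$. By Eq. (6),

$$
\delta'\le\frac1d\Big(\sum_jy_j^2\Big)^{1/2}+\frac{4\eta}{d}\sum_j(a_j+b_j)|y_j| .
$$

The two terms have $L^2$ norms at most $\sqrt{2/d}\,\gamma$ and $C\eta\gamma$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proofs of Proposition 1 and Theorem 1

**One round.** Substituting $\eta a=\tilde a-(1-\eta)$ and $\eta b=\tilde b-(1-\eta)$ gives

$$
\eta\Big(a\kappa+\frac b\kappa-a-b\Big)
=-\big(\sqrt{\tilde a}-\sqrt{\tilde b}\big)^2-(1-\eta)(\kappa+\kappa^{-1}-2)
\le-\frac{\eta^2y^2}{2(\tilde a+\tilde b)} .
$$

By Eq. (5) and the AM–GM inequality,

$$
\frac{\Phi(PQ)}{\Phi(P)}\le1-\frac{\eta}{4d}\sum_j\frac{y_j^2}{\tilde a_j+\tilde b_j}\le1 .
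$$

If $\gamma>0$, then Cauchy–Schwarz, Hölder's inequality, and Eq. (4) give

$$
\mathbb E\frac{y^2}{\tilde a+\tilde b}\ge\frac{(\mathbb E|y|)^2}{2}\ge\frac{(\mathbb Ey^2)^3}{2\,\mathbb Ey^4}\ge\frac{\gamma^2}{15}.
$$

This proves Proposition 1.

**Convergence.** After an $L_2$ scaling, $A$ and $B$ have equal diagonals, so $\gamma=\|G\|_F$. Put $\Phi_*=\sqrt{\mathcal R_*}$. Since $\operatorname{rank}G\le r$, the inequality $\|A-B\|_*\ge\|A^{1/2}-B^{1/2}\|_F^2$ of Powers and Størmer (1970) yields

$$
\sqrt r\,\gamma\ge\|G\|_*\ge2-2\|A^{1/2}B^{1/2}\|_*=2\big(1-\Phi_*/\Phi(P)\big).
$$

Let $e_t=\mathbb E\Phi(P_t)/\Phi_*-1$. Proposition 1 and the convexity of $x^2/(1+x)$ imply

$$
e_{t+1}\le e_t-\frac{e_t^2}{15r(1+e_t)} .
$$

The function $\log x-1/x$ is increasing and concave, with derivative $(1+x)/x^2$. Its value at $e_t$ therefore falls by at least $1/(15r)$ per round while $e_t$ stays positive. If $e_k>\varepsilon$, then

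$$
k<15r\Big(\log\frac{e_0}{\varepsilon}+\frac1\varepsilon\Big)\le8r\log\frac{\mathcal R(P_0)}{\mathcal R_*}+\frac{30r}{\varepsilon}.
$$

This proves the rate. Almost sure convergence follows because $\Phi(P_t)$ is nonincreasing and at least $\Phi_*$. ∎

### B.2 Proof of Theorem 2

**The recursion.** We show by induction that $A=xx^\top+\Sigma$ after $t$ rounds, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\to\theta_t>0$ in probability. We also show that, for some constant $c_t$ and with probability tending to one,

$$
\|x\|_\infty^2,\ \|\Sigma\|_2,\ \|B\|_2\le(\log d)^{c_t}/d. \tag{7}
$$

Both claims hold at $t=0$. Condition on the first $t$ rounds and write $\theta=\theta_t$.

By Eq. (7), $\|\Sigma\|_F^2$ and $\|B\|_F^2$ are at most $(\log d)^{c_t}/d$. The fourth-moment bound in Eq. (4) and a union bound over $j$ then give, in probability,

$$
\max_j|u_j^\top\Sigma u_j-\theta|\to0,\qquad \max_j|b_j-1|\to0 .
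$$

Put $z_j=\langle u_j,x\rangle$ and $\psi(z)=\sqrt{z^2+\theta}$. Uniformly in $j$, we obtain $a_j=(1+o(1))\psi(z_j)^2$ and $\kappa_j=(1+o(1))/\psi(z_j)$.

The covariance matrix of $(z_j)$ is $dH\operatorname{diag}(x_i^2)H^\top$. The mean of its squared entries is $\sum_ix_i^4\to0$. Since $\|x\|_\infty\to0$, the Lindeberg central limit theorem shows that a uniformly chosen pair $(z_i,z_j)$ converges to two independent $\mathcal N(0,1-\theta)$ variables. Their fourth moments are bounded, so the first two moments of the averages below converge. Hence

$$
\frac1d\sum_j\psi(z_j)^{\pm1}\to\mathbb Eh_t^{\pm1}\quad\text{in probability.}
$$

Both factors in Eq. (5) therefore tend to $\mathbb Eh_t$, which gives the recursion for $r_t$.

The new decomposition is $x'=Q^\top x/\sqrt{\operatorname{tr}AK}$ and $\Sigma'=Q^\top\Sigma Q/\operatorname{tr}AK$. Thus $\operatorname{tr}\Sigma'\to\theta\,\mathbb Eh_t^{-1}/\mathbb Eh_t$. By Hoeffding's inequality, $\max_jz_j^2\le4\log d$ with probability at least $1-2/d$. It follows that $\kappa_j^{\pm1}=O(\sqrt{\log d})$ uniformly in $j$. Together with $(Q^\top x)_j=z_j\sqrt{\kappa_j/d}$, this preserves Eq. (7) and completes the induction.

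**The lower bound.** Concavity of the square root gives $h_t\ge(1-\theta_t)|\zeta|+\theta_t$ and $\mathbb Eh_t\le1$. Hence $2/\pi\le r_{t+1}/r_t\le1$. Also $\theta_t\le1$, since $\theta_t/h_t\le h_t$. The product $\theta_tr_t$ is nondecreasing because $\mathbb Eh_t\,\mathbb Eh_t^{-1}\ge1$. Integrating over $|\zeta|\le1$ gives

$$
\frac{\theta_{t+1}}{\theta_t}\ge\mathbb E\frac1{|\zeta|+\sqrt{\theta_t}}\ge\frac15\log\frac1{\theta_t}.
$$

Let $n$ be the first index with $\theta_n\ge e^{-\sqrt{\log\beta}}$. Each earlier round multiplies $\theta_t$ by at least $\sqrt{\log\beta}/5$, so $n\le3\log\beta/\log\log\beta$ for large $\beta$. For $k\ge n$,

$$
r_k\ge\theta_kr_k\ge\theta_nr_n\ge e^{-\sqrt{\log\beta}}(2/\pi)^n\beta\ge\beta^{\,1-2/\log\log\beta}.
$$

Monotonicity covers $k<n$. ∎

### B.3 Proof of Theorem 3

**Geometry.** For positive definite $U$ and $Y$, let $\operatorname{dist}(U,Y)=\|\log(U^{-1/2}YU^{-1/2})\|_F$. We use three standard facts (Bhatia, 2007, Chapters 4 and 6).

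1. This is the distance of the complete Riemannian metric $\|Y^{-1/2}\dot YY^{-1/2}\|_F$. It is invariant under congruence and inversion, and its geodesics from $I$ are $\tau\mapsto e^{\tau L}$.
2. The geodesic midpoint $U\#Y$ is the positive definite solution $N$ of $NU^{-1}N=Y$.
3. Midpoints satisfy $\operatorname{dist}(U\#Y,U'\#Y)\le\frac12\operatorname{dist}(U,U')$.

The sectional curvature along orthonormal $S_1,S_2$ at $I$ is $-\frac14\|S_1S_2-S_2S_1\|_F^2\ge-1$. Under this curvature bound, Lemma 6 of Zhang and Sra (2016) applies. It states that if two sides of a geodesic triangle have lengths $\ell_1,\ell_2$ and meet at angle $\varphi$, then the third has squared length at most $\ell_1^2\,\ell_2\coth\ell_2+\ell_2^2-2\ell_1\ell_2\cos\varphi$. With $\ell=\|\log Y\|_F$ and $\ell\coth\ell\le1+\ell^2$, we obtain

$$
\operatorname{dist}(e^L,Y)^2\le\ell^2-2\langle L,\log Y\rangle+(1+\ell^2)\|L\|_F^2. \tag{8}
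$$

The next lemma is the step that removes the width.

**Lemma 2 (Coupling).** Let $K$ be a random positive definite matrix taking finitely many values, with $\bar K=\mathbb EK$ and $v=\|\mathbb E(K-K^{-1})^2\|_2$. For every $Y\succ0$, there is a positive definite function $Y'$ of $K$ such that

$$
\mathbb EY'=Y,\qquad
\mathbb EY'^{-1}\preceq(1+v/8)^2\,Y^{-1},\qquad
\mathbb E\operatorname{dist}(K,Y')^2\le(1+v/4)\operatorname{dist}(\bar K,Y)^2 .
$$

*Proof.* Define the symmetric matrix $S$ by $e^S=\bar K^{-1}\#Y$, and set $Y'=e^SKe^S$. Fact 2 gives $\mathbb EY'=e^S\bar Ke^S=Y$.

For $x>0$ and real $\alpha$, we have $x+x^{-1}-2\le(x-x^{-1})^2/4$ and $2\alpha-x\le\alpha^2/x$. Hence

$$
\mathbb EK^{-1}\preceq(2+v/4)I-\bar K\preceq(1+v/8)^2\bar K^{-1}.
$$

Multiplying on both sides by $e^{-S}$ gives the second claim.

Since $Y^{-1}\#Y=I$, Facts 1 and 3 give $\|S\|_F\le\frac12\operatorname{dist}(\bar K,Y)$. The curve $\tau\mapsto e^{\tau S}Ke^{\tau S}$, $\tau\in[0,1]$, joins $K$ to $Y'$ and has constant speed by congruence invariance. In an eigenbasis of $K$, with eigenvalues $e^{l_i}$, its squared speed is

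$$
\|K^{-1/2}(SK+KS)K^{-1/2}\|_F^2=\sum_{i,j}S_{ij}^2\big(2+2\cosh(l_i-l_j)\big).
$$

By convexity, $2\cosh(l_i-l_j)\le\cosh2l_i+\cosh2l_j$. Therefore

$$
\operatorname{dist}(K,Y')^2\le4\|S\|_F^2+\operatorname{tr}\big(S^2(K-K^{-1})^2\big).
$$

As $S$ is deterministic, the expectation is at most $(4+v)\|S\|_F^2$. ∎

**Convexity.** The value $\Phi(PN)$ depends on $N$ only through $NN^\top$, and

$$
\Phi(PY^{1/2})=\Phi(P)\sqrt{\operatorname{tr}(AY)\operatorname{tr}(BY^{-1})}. \tag{9}
$$

Jensen's inequality in an eigenbasis of $Y$ gives

$$
\langle G,\log Y\rangle=\operatorname{tr}(A\log Y)+\operatorname{tr}(B\log Y^{-1})\le2\log\frac{\Phi(PY^{1/2})}{\Phi(P)}. \tag{10}
$$

Write $\rho=\rho(M)$, so that $\|\log MM^\top\|_F=2\rho$. Taking $P=P_0$ and $Y=MM^\top$ in Eq. (10) proves $g\le2\sqrt2\,\rho\le3\rho$.

We may assume that the left side of the theorem is positive. By Proposition 1, it is then at most $g=\log(\mathcal R(P_0)/\mathcal R(P_0M))$. The claim is therefore immediate for $\eta>\eta_0$, and we assume $\eta\le\eta_0$.

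**The potential.** For $s>0$, define

$$
f(P)=2\log\Big(1+\frac{\Phi(P)}{\Phi(P_0M)}\Big),\qquad
F_s(P)=\min_{Y\succ0}\Big\{f(PY^{1/2})+\frac{\|\log Y\|_F^2}{s}\Big\}.
$$

The minimum is attained because $f$ is continuous and nonnegative. Every iterate $P$ satisfies $f(P)\le f(P_0)\le g+2$.

Let $Y$ be a minimizer at such a $P$, and put $\ell=\|\log Y\|_F$. Comparison with $Y=I$ gives $\ell^2/s\le f(P)-f(PY^{1/2})$, and in particular $\Phi(PY^{1/2})\le\Phi(P)$. Since $(1+x)/(1+x')\le x/x'$ for $x\ge x'>0$, Eq. (10) yields

$$
\frac{\ell^2}{s}\le f(P)-f(PY^{1/2})\le-\langle G,\log Y\rangle,\qquad \frac{\ell^2}{s}\le g+2. \tag{11}
$$

Consequently,

$$
f(P)-F_s(P)\le\|G\|_F\,\ell-\ell^2/s\le s\|G\|_F^2/4. \tag{12}
$$

**One round.** We claim that every iterate $P$ and every $s\ge1$ satisfy

$$
\mathbb EF_s(PQ)\le F_{s+\eta}(P)+C(1+g)\eta^2\gamma^2+C\eta\delta^2. \tag{13}
$$

Put $s'=s+\eta\le2s$. Let $Y$ attain $F_{s'}(P)$, and let $\ell=\|\log Y\|_F$. Take $m,L,v$ from Lemma 1, and apply Lemma 2 to $K=QQ^\top$ and the target $mY$ to obtain $Y'$. The matrix $Q^{-1}Y'Q^{-\top}$ has the same eigenvalues as $K^{-1}Y'$. Using it as a candidate in $F_s(PQ)$ gives

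$$
F_s(PQ)\le f(PY'^{1/2})+\operatorname{dist}(K,Y')^2/s. \tag{14}
$$

For the first term, Eq. (9), Cauchy–Schwarz, and Lemma 2 give $\mathbb E\Phi(PY'^{1/2})\le(1+v/8)\Phi(PY^{1/2})$. The scalar $m$ cancels between the two traces. By Jensen's inequality,

$$
\mathbb Ef(PY'^{1/2})\le f(PY^{1/2})+v/4. \tag{15}
$$

For the second term, note that $\operatorname{dist}(\bar K,mY)=\operatorname{dist}(e^L,Y)$. Lemma 1 gives $\|L\|_F\le C\eta\gamma$ and $\|L+\eta G\|_F\le\eta\omega$, where $\omega=\delta+C\eta\gamma$. By Eq. (11) with $s'$ in place of $s$,

$$
-2\langle L,\log Y\rangle\le-\frac{2\eta\ell^2}{s'}+2\eta\omega\ell\le-\frac{\eta\ell^2}{s'}+\eta s'\omega^2 .
$$

Insert this into Eq. (8) and divide by $s$. Since $1-\eta/s'=s/s'$ and $(1+\ell^2)/s\le C(1+g)$,

$$
\frac{\operatorname{dist}(e^L,Y)^2}{s}\le\frac{\ell^2}{s'}+C\eta\delta^2+C(1+g)\eta^2\gamma^2 .
$$

Multiplying by $1+v/4$ preserves this bound with larger constants, because $v\le C\eta^2\gamma^2\le C$ and $\ell^2/s'\le g+2$. Lemma 2 and Eqs. (14) and (15) now prove Eq. (13).

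**Summation.** Let $G_t,\gamma_t,\delta_t$ be the values at $P_t$. Proposition 1, Jensen's inequality, and our assumption that the left side of the theorem is positive give

$$
\frac{\eta}{30}\sum_{t<k}\mathbb E\gamma_t^2\le\mathbb E\log\frac{\mathcal R(P_0)}{\mathcal R(P_k)}\le g .
$$

Since $d^{-1}+\eta^2\le2\eta$ and $\delta_0^2\le2$, Lemma 1 gives $\sum_{t<k}\mathbb E\delta_t^2\le C(1+g)$. Some deterministic $n\in\{\lfloor k/2\rfloor,\dots,k-1\}$ therefore satisfies

$$
\mathbb E\|G_n\|_F^2\le\frac{C(1+g)}{\eta k}.
$$

Apply Eq. (13) at $t=0,\dots,n-1$ with $s=1+\eta(n-t-1)$, and sum. Using the candidate $Y=MM^\top$ at $P_0$, we get

$$
\mathbb EF_1(P_n)\le F_{1+\eta n}(P_0)+C\eta(1+g)^2\le\log4+\frac{4\rho^2}{1+\eta n}+C\eta(1+g)^2 .
$$

Now $1+\eta n\ge\eta k/2$ and $1+g\le C(1+\rho^2)$. Monotonicity and Eq. (12) give

$$
\mathbb Ef(P_k)\le\mathbb Ef(P_n)\le\log4+C\eta(1+g)^2+\frac{C(1+\rho^2)}{\eta k}.
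$$

Finally, $(1+x)^2\ge4x$ implies $f(P_k)\ge\log4+\frac12\log\big(\mathcal R(P_k)/\mathcal R(P_0M)\big)$. ∎

### B.4 Proof of Corollary 1

Absorb $\Lambda$ into $X$ and $W$, which does not change $X^{\rm co}W^\top$. Let the unit vector $w$ span the row space of $X^{\rm co}$. Put $\tau=e^{1-h}$ and $M=I-(1-\tau)ww^\top$. Then

$$
\|XM\|_F\le(1+\varepsilon)\|X^{\rm reg}\|_F,\qquad
\|WM^{-1}\|_F^2=\|W\|_F^2+(\tau^{-2}-1)\|Ww\|_2^2 .
$$

Either $\tau=1$ or $\tau=\varepsilon\|X^{\rm reg}\|_F/\|X^{\rm co}\|_F$. Also $\|X^{\rm co}\|_F\|Ww\|_2=\|X^{\rm co}W^\top\|_F$. In both cases,

$$
\mathcal R(M)\le(1+\varepsilon)^2\big(\|X^{\rm reg}\|_F^2\|W\|_F^2+\varepsilon^{-2}\|X^{\rm co}W^\top\|_F^2\big).
$$

Since $\rho(M)=h-1$ and $1+g\le3h$, the error in Theorem 3 is at most $\varepsilon$ for the stated parameters. ∎

### B.5 Proof of Theorem 4

**The layer.** Draw independent standard Gaussian vectors $w_1,\dots,w_r\in\mathbb R^d$, and take

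$$
W=I,\qquad X^\top X=I+\frac{100}{r}\sum_iw_iw_i^\top .
$$

By Markov's inequality, $\sum_i\|w_i\|_2^2\le2rd$ with probability at least $1/2$. Let $M$ multiply the span of the $w_i$ by $1/10$ and fix its orthogonal complement. Then $\rho(M)^2=r\log^210$. On the event above,

$$
d^2\le\mathcal R_*\le\mathcal R(M)\le3d\,(d+100r)\le6d^2,\qquad \mathcal R(I)\le201d^2 .
$$

**One product.** Let $P$ be a product as in the theorem, and put $Y=PP^\top$. Rescale $\Lambda_0$ so that $\operatorname{tr}Y^{-1}=d$, which does not change $\mathcal R(P)$. The matrix $\Theta=I-(I+Y)^{-1}$ satisfies $0\preceq\Theta\preceq I$ and $\Theta\preceq Y$. Convexity of $1/(1+x)$, applied to the eigenvalues of $Y^{-1}$, gives $\operatorname{tr}\Theta\ge d/2$. Moreover,

$$
\mathcal R(P)\ge\frac{100d}{r}\sum_iw_i^\top\Theta w_i. \tag{16}
$$

For fixed $\Theta$, the sum has mean $\mu\ge rd/2$. For $x\in[0,1]$ and standard Gaussian $\zeta$, we have $\mathbb Ee^{-x\zeta^2/4}=(1+x/2)^{-1/2}\le e^{-3x/16}$. By Markov's inequality, the sum is below $\mu/2$ with probability at most $e^{-\mu/16}$. It is therefore at least $rd/4$ except with probability $e^{-rd/32}$.

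**All products.** There are $n=(k+1)d$ diagonal parameters. Each entry of $\Theta$ is a ratio of polynomials of degree at most $2n$ in them, with positive denominator $\det(I+Y)$. Compare every entry with every multiple of $1/(16d)$ in $[-1,1]$. The outcomes are the signs of $N=d^2(32d+1)\ge n$ polynomials of degree at most $2n$.

Warren's theorem, in the form that allows zero signs, states that $N\ge n$ polynomials of degree at most $\Delta$ in $n$ real variables have at most $(8e\Delta N/n)^n$ sign patterns (Warren, 1968; Alon, 1995). Here this number is at most $d^{Cn}$. Choose one representative $\Theta$ for each pattern realized by a normalized product. Every $\Theta$ is within $1/(16d)$ of its representative entrywise, and hence within $1/16$ in spectral norm.

Take the largest $k$ with $k+1\le cr/\log d$; if there is none, the claim is vacuous. For small $c$, the total number of representatives for this and all smaller $k$ is less than $\frac12e^{rd/32}$. With positive probability, therefore, $\sum_i\|w_i\|_2^2\le2rd$ and every representative has $\sum_iw_i^\top\Theta w_i\ge rd/4$. Fix such vectors. Every normalized product then satisfies

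$$
\sum_iw_i^\top\Theta w_i\ge\frac{rd}{4}-\frac{2rd}{16}=\frac{rd}{8}.
$$

Eq. (16) gives $\mathcal R(P)\ge12.5\,d^2\ge2\mathcal R(M)$. ∎
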